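# An Orthogonality Principle for Gaussian Mixture Channel Estimators Trained by EM on Noisy Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Gaussian mixture model (GMM) channel estimator at the parameters which expectation-maximization (EM) can actually return. We assume additive Gaussian noise and an arbitrary channel distribution of finite power. We show that every fixed point of population EM on the noisy pilots minimizes the mean square error (MSE) among all banks of affine filters weighted by its responsibilities. This holds for every number of components, however poorly the GMM fits. In particular, every such fixed point strictly outperforms the linear minimum MSE (LMMSE) estimator unless the GMM is a single Gaussian. For bounded channels and white noise, we prove an approximate version for covariance-clipped EM with finitely many pilots and iterations, from any initialization. In every dimension, the estimators of population fixed points converge to the conditional mean estimator if their weights vanish and their likelihood is asymptotically maximal within a fixed radius. For training on noiseless channels, examples show that ordinary local maxima need not converge and that a fixed point can be arbitrarily worse than least squares.

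**Index Terms:** conditional mean channel estimation, Gaussian mixture models, expectation-maximization, orthogonality principle, local maxima

## 1. INTRODUCTION

The MSE-optimal channel estimator is the conditional mean, which depends on the unknown channel distribution. Koller, Fesl, Turan and Utschick [1], [2] replace this distribution by a GMM and obtain a weighted sum of LMMSE filters. For invertible observation matrices, they show pointwise convergence to the conditional mean if the GMM densities converge uniformly to the channel density. In practice, however, the number of components is moderate and EM stops at some stationary point of a nonconcave likelihood. The fitted density may then be far from the true one, and the convergence theorem says nothing about the resulting estimator.

The main idea of this paper is that a guarantee does not require a good density fit. When EM is run on noisy pilots, its fixed-point equations for the means and covariances are equivalent to the normal equations of the supervised problem of choosing all filters jointly. This leads to the following results.

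- At every population fixed point, no other choice of affine filters lowers the true MSE, given the responsibilities. Only finite channel power and Gaussian noise of known covariance are needed (Theorem 1).
- For bounded channels and white noise, covariance-clipped EM competes with all bounded banks of Wiener-type filters, up to any prescribed error. It needs polynomially many pilots and iterations, from any initialization (Theorem 2).
- Population fixed points with vanishing weights are asymptotically MSE-optimal if parameter moves of a fixed, arbitrarily small size gain asymptotically no likelihood (Theorem 3).

In [3], [4], GMMs are fitted to noisy data for channel estimation and image denoising. The risk bounds in [5], [6] concern nearly global likelihood maximizers over all Gaussian location mixtures. Misspecified Gaussian mixture likelihoods are known to estimate mean and variance parameters consistently [7]. Our main tool is Stein's identity [8], which [9] uses to optimize a linear expansion of denoisers by solving a separate linear system. Here, EM turns out to solve the corresponding system by itself. Mixture likelihoods can have bad local maxima [10], although these are excluded for certain well-specified univariate models [11]. The mean-field results in [12], [13] need a widely spread initialization and assume that the dynamics converge. We are not aware of an earlier MSE optimality property of arbitrary EM fixed points.

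## 2. SIGNAL MODEL AND REFERENCE ESTIMATORS

A base station with $N$ antennas observes
$$y=h+n\in\mathbb C^N,\qquad n\sim\mathcal N_{\mathbb C}(0,\Sigma),\tag{1}$$
where $\Sigma\succ0$ is known and $n$ is independent of $h$. We assume $\mathrm E\|h\|^2<\infty$ throughout. The channel need not have a density unless this is stated.

We write $\mathrm{MSE}(g)=\mathrm E\|h-g(y)\|^2$. Its minimum, the MMSE, is attained by $\hat h(y)=\mathrm E[h\mid y]$. If $h$ has mean $m$ and covariance $C$, the LMMSE estimator is
$$\hat h_{\rm L}(y)=m+C(C+\Sigma)^{-1}(y-m).$$
The least squares (LS) estimator is $y$.

We denote by $\bar\partial$ the column vector of Wirtinger derivatives $\partial/\partial y_i^*$ and by $\varphi_\tau$ the density of $\mathcal N_{\mathbb C}(0,\tau I)$. Matrix norms are spectral norms.

## 3. CHANNEL ESTIMATION WITH EM FIXED POINTS

We first define the estimator and state the results. The proofs follow in Sections 3.4–3.6.

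### 3.1. Channel Estimator

A GMM and its responsibilities are
$$q(x)=\sum_{k=1}^Kw_k\mathcal N_k(x),\qquad r_k(x)=\frac{w_k\mathcal N_k(x)}{q(x)},$$
where $\mathcal N_k(x)=\mathcal N_{\mathbb C}(x;\mu_k,S_k)$, $w_k>0$ and $S_k\succ0$. For a training vector $x$, one EM step [14] replaces $(w_k,\mu_k,S_k)$ by
$$w_k^+=\mathrm E[r_k(x)],\qquad \mu_k^+=\frac{\mathrm E[r_k(x)x]}{w_k^+},\qquad T_k=\frac{\mathrm E[r_k(x)(x-\mu_k^+)(x-\mu_k^+)^{\rm H}]}{w_k^+}.\tag{2}$$
A *fixed point* is a GMM whose parameters this step leaves unchanged. Every stationary point of $\mathrm E\log q(x)$ is one, including saddle points.

In *pilot training*, $x=y$. Such data are received in normal operation, or can be produced by adding noise to channel samples. With $C_k=S_k-\Sigma$, the estimator of [1] reads
$$\hat h_q(y)=\sum_kr_k(y)\hat h_k(y),\qquad \hat h_k(y)=\mu_k+C_kS_k^{-1}(y-\mu_k)=y-\Sigma S_k^{-1}(y-\mu_k).\tag{3}$$
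Equivalently, $\hat h_q=y+\Sigma\bar\partial\log q$. The formula makes sense even if $C_k$ is indefinite.

For $\Sigma=\sigma^2I$, one can enforce $C_k\succeq0$ by raising all eigenvalues of $T_k$ below $\sigma^2$ to $\sigma^2$. This is the exact M-step under the constraint $S_k\succeq\sigma^2I$ [3, Theorem 1]. We call the algorithm *clipped EM*. Without this qualifier, EM means (2).

In *channel training*, which is used in [1], $x=h$. The estimator is then the conditional mean under the prior $q$.

### 3.2. Optimality for a Fixed Number of Components

Consider the linear space of filter banks
$$\mathcal V_q=\Big\{g(y)=\sum_kr_k(y)(G_ky+b_k):\ G_k\in\mathbb C^{N\times N},\ b_k\in\mathbb C^N\Big\}.$$
It contains $\hat h_q$ and, since $\sum_kr_k=1$, all affine estimators.

**Theorem 1.** *Consider pilot training with any $K$ and any channel of finite power.*

*(a) If $q$ is a fixed point of EM, then every $g\in\mathcal V_q$ satisfies $\mathrm E[(h-\hat h_q)g^{\rm H}]=0$ and*
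$$\mathrm{MSE}(g)=\mathrm{MSE}(\hat h_q)+\mathrm E\|g-\hat h_q\|^2.\tag{4}$$
*Conversely, if $\hat h_q$ minimizes the MSE over $\mathcal V_q$ for a GMM $q$, then $\mu_k^+=\mu_k$ and $T_k=S_k$ for all $k$.*

*(b) If $\Sigma=\sigma^2I$ and $q$ is a fixed point of clipped EM, then (4) holds with "$\ge$" for every $g\in\mathcal V_q$ whose matrices $G_k$ are Hermitian positive semidefinite.*

For $K=1$, part (a) is the classical optimality of the LMMSE filter among affine estimators. For general $K$, it gives three exact identities:
$$\mathrm{MSE}(\hat h_q)=\mathrm{MSE}(\hat h_{\rm L})-\mathrm E\|\hat h_q-\hat h_{\rm L}\|^2,\tag{5}$$
$$\mathrm{MSE}(\hat h_q)=\operatorname{tr}\Sigma-\mathrm E\|\hat h_q-y\|^2,\tag{6}$$
$$\mathrm{MSE}(\hat h_q)=\mathrm{MMSE}+\min_{g\in\mathcal V_q}\mathrm E\|\hat h-g\|^2.\tag{7}$$

By (5), the entire deviation from the LMMSE estimator is a gain. The gain is positive unless $q$ is Gaussian. Indeed, $y$ has a positive density, so a zero gain forces $\bar\partial\log q=-(C+\Sigma)^{-1}(y-m)$ everywhere.

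By (6), the true MSE can be evaluated from pilots alone.

By (7) and Jensen's inequality, the excess over the MMSE is at most
$$\sum_k\min_{G,b}\mathrm E\big[r_k(y)\|\hat h(y)-Gy-b\|^2\big].$$
It is therefore enough that EM finds clusters on which the conditional mean is nearly affine.

For a model $y=Ah+n$ with a pilot matrix, the theorem applies to the estimation of $Ah$. If $A$ has full column rank, multiplying the orthogonality relation by $A^\dagger$ shows that $A^\dagger\hat h_q$ is the optimal bank for $h$.

The next result covers a finite run on a finite data set. The expectations in (2) are replaced by sample averages, and the MSE refers to a fresh pair $(h,y)$.

**Theorem 2.** *Let $\Sigma=\sigma^2I$ and $\|h\|\le H$ almost surely. Let $y_1,\dots,y_M$ be independent pilots, let $0<\beta<1$, and put*
$$R=H+\sigma\sqrt N+\sigma\sqrt{\log(2M/\beta)}.$$
*With probability at least $1-\beta$, the following holds simultaneously for all $K$-component initializations of clipped EM.*

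*Let $q$ be the GMM after one or more steps, and let $\Delta$ be the increase of the average log-likelihood in the next step. For all $g\in\mathcal V_q$ with $0\preceq G_k\preceq I$ and $\|b_k\|\le R$,*
$$\mathrm{MSE}(\hat h_q)+\mathrm E\|g-\hat h_q\|^2\le \mathrm{MSE}(g)+14\sigma R\sqrt\Delta+cR^2\sqrt{\frac{KN^2\log(2KMR/\sigma)+\log(2/\beta)}{M}},\tag{8}$$
*where $c$ is an absolute constant. Among the first $J$ such iterates, at least one has*
$$\Delta\le\frac{\log K+N\log(eR^2/\sigma^2)}{J}.$$

The competitors in (8) include the LS estimator and the LMMSE estimator with the true statistics. No separation, identifiability or lower bound on the weights is assumed.

### 3.3. Convergence to the Conditional Mean Estimator

Arbitrary fixed points need not converge as $K$ grows, since $K$ copies of the best single Gaussian form a fixed point. A local condition turns out to be sufficient.

A *$\delta$-neighbor* of $q$ is a GMM with the same number of components and with
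$$|\log(w_k'/w_k)|\le\delta,\qquad\|\mu_k'-\mu_k\|\le\delta,\qquad\|S_k'-S_k\|\le\delta\qquad\text{for all }k.$$

**Theorem 3.** *Let the training vector $x$ have finite power and a density $p$ with $\int p\log^+p<\infty$. (The density condition is automatic for $x=y$.) Fix $\delta>0$. Let $q_1,q_2,\dots$ be fixed points of EM such that*

*(i) the largest weight of $q_j$ tends to zero, and*

*(ii) the supremum of $\mathrm E\log q'(x)-\mathrm E\log q_j(x)$ over the $\delta$-neighbors $q'$ of $q_j$ tends to zero.*

*Then $\mathrm{KL}(p\|q_j)\to0$. Moreover:*

*(a) For pilot training, $\mathrm{MSE}(\hat h_{q_j})\to\mathrm{MMSE}$.*

*(b) For channel training, the MSE in model (1) tends to the MMSE for every $\Sigma\succ0$. In the model $y=Ah+n$, the estimators converge pointwise to $\mathrm E[h\mid y]$ for every matrix $A$.*

In [1], [2], convergence of the fitted densities is an assumption. Here it follows from optimality within an arbitrarily small fixed radius, with no condition on where the components lie. Section 4.2 shows that (ii) cannot be replaced by ordinary local maximality.

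### 3.4. Proof of Theorem 1

Let $q$ be any GMM. The noise density satisfies $nf_n(n)=-\Sigma\bar\partial f_n(n)$. Integration by parts, conditionally on $h$, gives Stein's identity
$$\mathrm E[n\,\phi(y)]=\Sigma\,\mathrm E[\bar\partial\phi(y)].$$
We apply it to smooth scalar functions $\phi$ of at most linear growth whose derivatives grow at most quadratically, so all expectations exist.

Since $\Sigma\bar\partial\log\mathcal N_k=\hat h_k-y$ and $\Sigma\bar\partial\log q=\hat h_q-y$, we have
$$\Sigma\bar\partial r_k=r_k(\hat h_k-\hat h_q).$$
Let $v$ be a scalar affine function of $y^*$. Write $\hat h_q-h=\hat h_q-y+n$ and use Stein's identity with $\phi=r_kv$. The terms containing $\hat h_q$ cancel, which leaves
$$\mathrm E[r_kv\,(\hat h_q-h)]=\mathrm E\big[r_k\big(v\,(\hat h_k-y)+\Sigma\bar\partial v\big)\big].\tag{9}$$
Choosing for $v$ the constant one and the entries of $(y-\mu_k)^{\rm H}$ gives
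$$\mathrm E[r_k(\hat h_q-h)]=-\Sigma S_k^{-1}\mathrm E[r_k(y-\mu_k)],\tag{10}$$
$$\mathrm E[r_k(\hat h_q-h)(y-\mu_k)^{\rm H}]=\Sigma S_k^{-1}\mathrm E\big[r_k\big(S_k-(y-\mu_k)(y-\mu_k)^{\rm H}\big)\big].\tag{11}$$

The left sides vanish for all $k$ exactly when the error is orthogonal to $\mathcal V_q$. Since $\hat h_q\in\mathcal V_q$, this is equivalent to optimality over $\mathcal V_q$, and it implies (4). The right sides vanish exactly when $\mu_k^+=\mu_k$ and $T_k=S_k$. This proves (a).

In (b), (10) still vanishes, and (11) equals $\sigma^2w_k\Gamma_k$ with $\Gamma_k=I-S_k^{-1}T_k$. The filter matrix of $\hat h_k$ is $W_k=I-\sigma^2S_k^{-1}$. In an eigenbasis of $T_k$, one sees that $\Gamma_k\succeq0$ and $W_k\Gamma_k=0$. Hence
$$\mathrm E[(g-\hat h_q)^{\rm H}(\hat h_q-h)]=\sigma^2\sum_kw_k\operatorname{tr}\big((G_k-W_k)\Gamma_k\big)\ge0.$$
Expanding $\|g-h\|^2$ around $\hat h_q$ proves (b). ∎

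### 3.5. Proof of Theorem 2

Gaussian concentration gives $\Pr(\|y\|>R)\le\beta/(2M)$. With probability at least $1-\beta/2$, all pilots therefore lie in the ball of radius $R$, and so do all means after an EM step. We work on this event. Note that $N\sigma^2\le R^2$.

Put $\Lambda_k=\sigma^2S_k^{-1}$, $W_k=I-\Lambda_k$ and $d_k(y)=G_ky+b_k-\hat h_k(y)$. The linear part of $d_k$ is the Hermitian matrix $D_k=G_k-W_k$. We have $\|D_k\|\le1$ and $\|d_k(y)\|\le\|y\|+2R$. By (9),
$$\mathrm{MSE}(g)-\mathrm{MSE}(\hat h_q)-\mathrm E\|g-\hat h_q\|^2=2\,\mathrm E\psi(y),\tag{12}$$
where
$$\psi(y)=\sum_kr_k(y)\Big(\sigma^2\operatorname{tr}D_k-\operatorname{Re}\,d_k(y)^{\rm H}\Lambda_k(y-\mu_k)\Big).$$
On the ball, each bracket is bounded by $7R^2$ in absolute value. Let $\bar\psi$ be the sample average of $\psi$.

*Step 1: the likelihood increment controls $\bar\psi$.* For $0<t\le1/4$, consider the Gaussian density
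$$\det(I-tD_k)^2\,\mathcal N_k(y-td_k(y)).$$
Dropping the index $k$, its inverse covariance is $\Lambda^{(t)}/\sigma^2$ with $\Lambda^{(t)}=(I-tD)\Lambda(I-tD)$. We have
$$I-\Lambda^{(t)}=W+t(2G-GW-WG-2W+2W^2)-t^2D\Lambda D\succeq-3t^2I.$$
Here we used $t(GW+WG)\preceq W/2+2t^2I$, which follows from $(I-2tG)W(I-2tG)\succeq0$.

Multiplying the covariance by $1+3t^2$ thus yields a Gaussian $\tilde{\mathcal N}_k$ which is feasible for clipped EM. This lowers the log-density by at most $3Nt^2$ at every point. Since $\log\det(I-tD_k)\ge-t\operatorname{tr}D_k-Nt^2$, we obtain on the ball
$$\sum_kr_k\log\frac{\tilde{\mathcal N}_k}{\mathcal N_k}\ge-\frac{2t\psi}{\sigma^2}-t^2\Big(5N+\frac{9R^2}{\sigma^2}\Big)\ge-\frac{2t\psi+14t^2R^2}{\sigma^2}.$$
By Jensen's inequality and the optimality of the M-step, $\Delta$ is at least the sample average of the left side. Therefore
$$-2\bar\psi\le\sigma^2\Delta/t+14tR^2.$$
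If $0<\sigma\sqrt\Delta\le R$, take $t=\sigma\sqrt\Delta/(4R)$. If $\Delta=0$, let $t\to0$. Otherwise use $|\bar\psi|\le7R^2$. In every case,
$$-2\bar\psi\le14\sigma R\sqrt\Delta.\tag{13}$$

*Step 2: $\bar\psi$ is uniformly close to $\mathrm E\psi$.* Write
$$r_k(y)\propto\exp\big(\alpha_k-(y-\mu_k)^{\rm H}\Lambda_k(y-\mu_k)/\sigma^2\big),\qquad\max_k\alpha_k=0.$$
On the ball, the quadratic terms lie in $[0,4R^2/\sigma^2]$. Raising every $\alpha_k$ to at least $-4R^2/\sigma^2-\log(KM)$ therefore changes $(r_k)_k$ by at most $2/M$ in $\ell_1$, and $\psi$ by at most $14R^2/M$.

The parameters $(\alpha_k,\Lambda_k,G_k,\mu_k/R,b_k/R)_k$ have real dimension at most $7KN^2$. In the maximum of their norms, they are now bounded by $4R^2/\sigma^2+\log(KM)$. For $y$ in the ball, $\psi(y)$ is Lipschitz in them with constant $O(R^4/\sigma^2)$. A net of mesh $\sigma^2/(R^2M)$ thus approximates every $\psi$ within $O(R^2/M)$. The logarithm of its size is $O(KN^2\log(2KMR/\sigma))$.

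Apply Hoeffding's inequality and a union bound to the functions $\psi\,1_{\{\|y\|\le R\}}$ in the net, with total failure probability $\beta/2$. The Cauchy–Schwarz inequality bounds the omitted tail:
$$\mathrm E\big[|\psi|1_{\{\|y\|>R\}}\big]=O(R^2/\sqrt M).$$
Hence $2|\bar\psi-\mathrm E\psi|$ is uniformly bounded by the last term of (8). Together with (12) and (13), this proves (8).

*Step 3: the number of iterations.* The average log-likelihood of an iterate is at most $-N\log(\pi\sigma^2)$. After the first step, $T_k\preceq S_k\preceq R^2I$. By Jensen's inequality, the average log-likelihood is then at least
$$\sum_kw_k\big(\log w_k-\log\det(\pi S_k)-\operatorname{tr}(S_k^{-1}T_k)\big)\ge-\log K-N\log(\pi eR^2).$$
All later increments are nonnegative and sum to at most the difference of these two bounds. ∎

### 3.6. Proof of Theorem 3

We pass to a limiting mixture and study the directional derivative of the likelihood, as in [15]. As a function of a component's mean and covariance, this derivative obeys a heat equation. An interior maximum then forces it to be constant.

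We use three standard facts.

- The KL divergence is lower semicontinuous under weak convergence.
- For a finite measure $Q$, the densities $Q*\varphi_\tau$ converge almost everywhere, as $\tau\to0$, to the density of the absolutely continuous part of $Q$.
- A solution of the heat equation on a ball times an interval which attains its maximum at an interior point is constant on the ball up to that time [16, Section 2.3.3].

Write $\mathcal D(f)=\int p\log(p/f)$ and let $P$ be the law of $x$. The assumptions imply $\int p|\log p|<\infty$. Let $\Theta$ be the set of pairs $\theta=(\mu,S)$ with $S\succeq0$, and let $\mathcal N_\theta$ be the corresponding, possibly degenerate, Gaussian law.

By (2), the mixing measure $\nu_j$ of $q_j$ satisfies
$$\int(\|\mu\|^2+\operatorname{tr}S)\,d\nu_j=\mathrm E\|x\|^2.\tag{14}$$
The $\nu_j$ are therefore tight, and it suffices to prove $\mathcal D(q_j)\to0$ along subsequences with $\nu_j\to\nu$ weakly. Then $q_j\to Q=\int\mathcal N_\theta\,d\nu$ weakly. If $q$ denotes the density of the absolutely continuous part of $Q$, then
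$$\mathcal D(q)=\mathrm{KL}(P\|Q)\le\liminf_j\mathcal D(q_j).$$

*Step 1: a first-order condition for $\nu$.* Call a pair $(a,F)$ *admissible* if

- $a:\Theta\to[e^{-\delta/2},e^{\delta/2}]$ is continuous with $\int a\,d\nu=1$, and
- $F:\Theta\to\Theta$ is continuous and moves every mean and covariance by at most $\delta/3$.

Fix such a pair, $t\in(0,1)$ and $\tau,\tau'\in(0,\delta/3]$. Put
$$q'=\int a(\theta)\,\mathcal N_{F\theta}*\varphi_\tau\,d\nu(\theta).$$

There are index sets $I_j$ such that the part of $\nu_j$ contributed by $I_j$ converges weakly to $t\nu$. To see this, select each index independently with probability $t$. The integral of a bounded test function then has variance $O(\max_kw_k)$, which vanishes by (i). A diagonal argument over a countable convergence-determining family gives deterministic sets.

Modify $q_j$ as follows. For $k\in I_j$, multiply the weight by $a(\mu_k,S_k)$, apply $F$, and add $\tau I$ to the covariance. Then renormalize the weights and add $\tau'I$ to all covariances. The normalizing factor tends to one, so the result $\tilde q_j$ is a $\delta$-neighbor of $q_j$ for large $j$. Moreover,
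$$\tilde q_j\to\big((1-t)Q+tq'\big)*\varphi_{\tau'}\qquad\text{pointwise}.$$

For large $j$, a fixed positive weight of $\tilde q_j$ lies on a fixed compact set of parameters with $S\succeq\tau I$. Hence $\log\tilde q_j(x)\ge-c'(1+\|x\|^2)$ with $c'$ independent of $j$ and $\tau'$. Use (ii) and apply Fatou's lemma, first as $j\to\infty$ and then as $\tau'\to0$:
$$\mathcal D(q)\le\limsup_j\mathcal D(q_j)\le\mathcal D\big((1-t)q+tq'\big)<\infty.\tag{15}$$
The last divergence is at most $\mathcal D(q)-\log(1-t)$. Letting $t\to0$ gives $\mathcal D(q_j)\to\mathcal D(q)$, so it remains to show $Q=P$.

By (15), $q>0$ holds $P$-almost surely and $\mathrm E\log(1-t+tq'/q)\le0$. Divide by $t$ and let $t\downarrow0$. Monotone convergence gives
$$\int uq'\le1,$$
where $u=p/q$ on $\{q>0\}$ and $u=0$ elsewhere.

To include degenerate components, define
$$\bar u=\liminf_{i\to\infty}u*\varphi_{1/i},\qquad V(\theta)=\int\bar u\,d\mathcal N_\theta.$$
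Truncating $u$ shows that $\bar u\ge u$ almost everywhere. Taking $\tau=1/i$ in $q'$ and using Fatou's lemma yields
$$\int a(\theta)V(F\theta)\,d\nu(\theta)\le1\qquad\text{for all admissible }(a,F).\tag{16}$$

*Step 2: varying the weights.* For $a=1$ and $F=\mathrm{id}$, (16) says that the measure $\bar uQ$ has mass at most one. This measure dominates $uq\,dx=P$, so
$$\bar uQ=P.\tag{17}$$
In particular, $\int V\,d\nu=1$. Now take $a=1\pm\varepsilon b$ with small $\varepsilon$ and with $b$ bounded, continuous and of $\nu$-mean zero. Then (16) gives $\int bV\,d\nu=0$. Hence $V=1$ holds $\nu$-almost everywhere.

*Step 3: varying the means and covariances.* Let $B=S^{1/2}/\sqrt{1+\|S\|}$, so that $\|B\|\le1$ and $B^2\preceq S$. For $z\in\mathbb C^N$ and $\lambda\in\mathbb R$ with $\|z\|,|\lambda|<\delta_0=\min(\delta/3,1/2)$, the map $(\mu,S)\mapsto(\mu+Bz,S+\lambda B^2)$ is admissible. For admissible $a$, put
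$$\Phi(z,\lambda)=\int a\,V(\mu+Bz,S+\lambda B^2)\,d\nu.$$
Gaussian convolution and Tonelli's theorem give
$$\Phi(z,\lambda)=\int f(\xi)\varphi_{1+\lambda}(z-\xi)\,d\xi,\qquad f(\xi)=\int a\,V(\mu+B\xi,S-B^2)\,d\nu\ge0.$$

By (16), $\Phi\le1$ on this open cylinder. Finiteness on an open set permits differentiation under the integral, so $\partial_\lambda\Phi=\frac14\nabla_z^2\Phi$, where $\nabla_z^2$ is the Laplacian on $\mathbb R^{2N}$. Step 2 gives $\Phi(0,0)=1$. By the strong maximum principle, $\Phi(z,0)=1$ for $\|z\|<\delta_0$.

Varying $a$ as in Step 2, we find that $\nu$-almost every $\theta$ satisfies $V(\mu+Bz,S)=1$ for a countable dense set of such $z$. Fix such a $\theta$. The measures
$$\bar u(\mu+S^{1/2}\xi)\varphi_1(\xi)\,d\xi\qquad\text{and}\qquad\varphi_1(\xi)\,d\xi$$
then have the same moment generating function on a dense subset of a ball around zero. By convexity, both functions are finite and continuous on that ball, so the measures coincide. This means $\bar u\mathcal N_\theta=\mathcal N_\theta$. Integrating over $\nu$ and using (17) gives $P=Q$. Thus $\mathcal D(q_j)\to0$, and $q_j\to p$ in $L^1$ by Pinsker's inequality.

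*Step 4: pilot training.* Here $p$ is smooth and positive, and Tweedie's formula gives $\hat h=y+\Sigma\bar\partial\log p$. By (6),
$$\mathrm E\|\Sigma\bar\partial\log q_j\|^2\le\operatorname{tr}\Sigma.$$
On every ball, the Poincaré inequality therefore bounds $\log q_j$ minus its average in $L^2$. Since $\log q_j\to\log p$ in measure on the ball, the averages are bounded as well. It follows that $\log q_j\to\log p$ in $L^1$ on every ball.

Consequently $\hat h_{q_j}\to\hat h$ in the sense of distributions. The sequence is bounded in $L^2(P)$, so it converges weakly in $L^2(P)$. Theorem 1 gives $\mathrm E[\hat h_{q_j}^{\rm H}(\hat h-\hat h_{q_j})]=0$, which makes the convergence strong:
$$\mathrm{MSE}(\hat h_{q_j})-\mathrm{MMSE}=\mathrm E\|\hat h-\hat h_{q_j}\|^2=\mathrm E[\hat h^{\rm H}(\hat h-\hat h_{q_j})]\to0.$$

*Step 5: channel training.* The estimator is
$$\hat h^{(j)}(y)=\frac{\int hf_n(y-Ah)q_j(h)\,dh}{\int f_n(y-Ah)q_j(h)\,dh}.$$
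By (14) and the Cauchy–Schwarz inequality, $\int(1+\|h\|)|q_j-p|\to0$. Since $f_n$ is bounded and positive, $\hat h^{(j)}(y)\to\mathrm E[h\mid y]$ for every $y$ and $A$.

For $A=I$, we use a bound of the type employed in [5]. Under the prior $q_j$, the posterior mean of $\exp\|\Sigma^{-1/2}(h-y)\|^2$ is $f_n(0)/(q_j*f_n)(y)$. By Jensen's inequality,
$$\|\Sigma^{-1/2}(\hat h^{(j)}(y)-y)\|^2\le L_j(y):=\log\frac{f_n(0)}{(q_j*f_n)(y)}.$$
The $L_j$ converge pointwise to the integrable function $L=\log(f_n(0)/(p*f_n))$. Data processing gives $0\le\mathrm EL_j-\mathrm EL\le\mathcal D(q_j)\to0$. Hence the $L_j$ are uniformly integrable, and $\hat h^{(j)}\to\hat h$ in mean square. ∎

## 4. CHANNEL TRAINING AND COUNTEREXAMPLES

Throughout this section, $\Sigma=\sigma^2I$ and the GMM is fitted to noiseless channels.

### 4.1. Behavior over the SNR

In the three-cluster experiment of [1], the GMM estimator keeps an advantage over LS at high signal-to-noise ratio (SNR), where the other practical methods lose theirs. Every population fixed point has such an advantage.

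**Proposition 1.** *Let $q$ be any fixed point for channel training and let $s=\bar\partial\log q$. As $\sigma\to0$, its estimator has MSE*
$$N\sigma^2-\sigma^4\Big(\operatorname{tr}C^{-1}+\mathrm E\|s(h)+C^{-1}(h-m)\|^2\Big)+o(\sigma^4).$$
*It therefore outperforms LS for all sufficiently small $\sigma$. If $h$ has a density and $q$ is not Gaussian, it also outperforms the LMMSE estimator for all sufficiently small $\sigma$.*

*Proof.* Note that $C\succeq\sum_kw_kS_k\succ0$. The estimator is $y+\sigma^2s_\sigma(y)$ with $s_\sigma=\bar\partial\log(q*\varphi_{\sigma^2})$. Write $\operatorname{div}s=\sum_i\partial s_i/\partial y_i$. By Stein's identity, the MSE is
$$N\sigma^2+\sigma^4\,\mathrm E\big[\|s_\sigma(y)\|^2+2\operatorname{div}s_\sigma(y)\big].$$
The integrand grows at most quadratically, uniformly in $\sigma\le1$. The expectation thus tends to $\mathrm E[\|s(h)\|^2+2\operatorname{div}s(h)]$. Direct differentiation gives
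$$\|s\|^2+\operatorname{div}s=\sum_kr_k\big(\|S_k^{-1}(h-\mu_k)\|^2-\operatorname{tr}S_k^{-1}\big),$$
which has mean zero at a fixed point. The limit is therefore $-\mathrm E\|s(h)\|^2$. The fixed-point equations also give $\mathrm E[s(h)(h-m)^{\rm H}]=-I$, and the expansion follows.

The LMMSE estimator has MSE $N\sigma^2-\sigma^4\operatorname{tr}C^{-1}+o(\sigma^4)$. The function $s(h)+C^{-1}(h-m)$ is real analytic, so it vanishes on a set of positive Lebesgue measure only if $q$ is Gaussian. ∎

The SNR threshold depends on the distribution and the fixed point. In contrast to pilot training, there is no guarantee at every noise level.

**Proposition 2.** *For every $\kappa>0$, there are a scalar channel with $|h|\le1$, a two-component fixed point for channel training, and a noise level at which the MSE exceeds $\kappa$ times that of LS.*

*Proof.* Let $h$ have a uniform phase and an independent modulus $\varepsilon$, $\rho$ or $1$ with probabilities $\frac12,\frac14,\frac14$, where $\varepsilon<\rho<1$. By symmetry, EM preserves zero means. Use the coordinates $(w_1,S_1/\varepsilon^2,S_2)$ on a small closed box around $(\frac12,1,b)$ with $b=(1+\rho^2)/2$.

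As $\varepsilon\to0$, $r_1$ tends to one on the innermost circle and to zero on the other two, uniformly on the box. The EM map thus converges uniformly to the center of the box. Brouwer's theorem gives fixed points which converge to that center. Their estimators converge in mean square to the conditional mean for the prior $\frac12\delta_0+\frac12\mathcal N_{\mathbb C}(0,b)$, where $\delta_0$ is the point mass at zero. The modulus of this limit is at most $2\sigma^2e^{|y|^2/\sigma^2}|y|$.

Choose $\rho^2=\frac12\sigma^2\log(1/\sigma^2)$ and let $\sigma\to0$. Given $|h|=\rho$, we have $|y|/\rho\to1$ in probability, so the limiting estimate divided by $\rho$ tends to zero in probability. For $\varepsilon$ sufficiently small depending on $\sigma$, the MSE is therefore at least
$$\big(\tfrac14-o(1)\big)\rho^2=\big(\tfrac18-o(1)\big)\sigma^2\log(1/\sigma^2).$$
LS has MSE $\sigma^2$. ∎

### 4.2. Ordinary Local Maxima

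**Proposition 3.** *Let $h=(h_1,h_2)$ have independent entries, each uniform on the disc of radius $\sqrt2$ around zero. There is a sequence of local maxima of $\mathrm E\log q(h)$ whose largest weights tend to zero and whose MSE stays bounded away from the MMSE for every fixed $\sigma>0$.*

*Proof.* We first fit $h_1$, whose density we call $p$. A global maximizer among GMMs with at most $K$ components exists. Indeed, take a maximizing sequence and apply one EM step to each member, so that (14) holds. A subsequence converges weakly to a mixture of at most $K$ Gaussians and point masses. By lower semicontinuity, its divergence is at most the infimum. Deleting the point masses and renormalizing does not increase the divergence. After merging equal components, we obtain a maximizer $q_K$ with distinct components.

We have $\mathrm{KL}(p\|q_K)\to0$, because $\mathrm{KL}(p\|p*\varphi_\tau)\to0$ as $\tau\to0$ and finite mixtures approximate $p*\varphi_\tau$ uniformly on the disc. For fixed $w>0$, the integral $\int(w\mathcal N-p)^+$ is bounded away from zero over all Gaussian densities $\mathcal N$: narrow ones exceed the bounded density $p$, and the others have mass outside the disc. Since $q_K\to p$ in $L^1$, the largest weight of $q_K$ tends to zero.

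We claim that $q_K(h_1)\varphi_1(h_2)$ is a local maximum in $\mathbb C^2$. Parametrize nearby GMMs by the parameters $\vartheta$ of their first marginal and by the conditional laws
$$h_2\mid h_1,k\sim\mathcal N_{\mathbb C}(\alpha_k+\beta_kh_1,\,1+\gamma_k).$$
Use circular symmetry, $\mathrm E|h_2|^2=1$ and $\mathrm E|h_2|^4=4/3$. A Taylor expansion shows that the log-likelihood equals that of the first marginal, plus a constant, plus
$$-\frac13\mathrm E\sum_kr_k\gamma_k^2-\frac16\mathrm E\Big(\sum_kr_k\gamma_k\Big)^2-\mathrm E\Big|\sum_kr_k(\alpha_k+\beta_kh_1)\Big|^2+O(\|(\alpha,\beta,\gamma)\|^3).$$
Here $r_k=r_k(h_1;\vartheta)$, and the remainder is locally uniform in $\vartheta$.

Distinct Gaussian densities are linearly independent over the polynomials, as one sees by comparing their decay along a generic ray. By analyticity, this remains true on the disc. The quadratic form is therefore negative definite at $q_K$, and hence for all nearby $\vartheta$. Since $q_K$ maximizes the marginal likelihood, the claim follows.

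All these GMMs estimate $h_2$ by $y_2/(1+\sigma^2)$. This differs from $\mathrm E[h_2\mid y]$, which is bounded. The resulting excess MSE in the second entry is positive and independent of $K$. ∎

## 5. OUTLOOK

For pilot training, every population fixed point of EM has the best affine filters for its responsibilities. Any remaining gap to the conditional mean estimator is thus due to the responsibilities alone. Three questions remain open. Theorem 3 relies on compactness, so it gives no rate and no efficient method for enforcing its local condition. It also does not cover clipped EM, where components can lie on the boundary of the covariance constraint. Finally, for a pilot matrix with a nontrivial kernel, Theorem 1 covers only $Ah$, and an analogous principle for the unobserved part of the channel would need additional training information.
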